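# The Smallest Failure Set in Smooth Attitude Tracking: Codimension Three for Complete Controllers of Any Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how thin the failure set of a smooth attitude tracking controller can be. The failure set consists of the initial states near which the attitude error does not converge uniformly. We consider time-varying $C^1$ closed loops of any finite order that are *complete*, meaning that their solutions exist for all time both in normal operation and under every imposed motion of the body. Their failure set has codimension at most three, and the third moment of their sensitivity to the initial state cannot decay. Codimension greater than one requires the state to determine a quaternion of the attitude. A stably embedded quaternion controller attains the bounds for every smooth reference and every unknown constant disturbance. For set-point regulation by complete loops, three is also the optimal codimension on every closed configuration manifold with finite $\pi_1$ and infinite $\pi_3$. Completeness cannot be dropped. For set-point regulation under transient disturbances, bounded-torque controllers that admit finite escape achieve arbitrarily large codimension, with every escape counted as a failure.

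## 1 Introduction

A smooth attitude controller cannot make the desired motion globally asymptotically stable [3], so a designer can only try to make the exceptional set small. Its size depends on the space in which the controller is designed. Feedback on ${\rm SO}(3)$ fails on a set of codimension one. Quaternion feedback can confine failure to the stable manifold of one antipodal point, which has codimension three. The stable embedding technique [2] offers many more design spaces. Ko, Phogat, Petit and Chang [1] use it to work with the nonzero quaternions, and they obtain almost semi-global tracking under a constant disturbance with a known bound. It is natural to ask whether a larger design space can shrink the exceptional set further.

In this article, we show that no finite-dimensional design space raises the codimension above three, as long as the controller remains defined under every motion of the body. The proof finds a three-dimensional cycle of closed-loop states whose attitudes cover ${\rm SO}(3)$ at all times. We then construct controllers showing that the bound is attained and that its hypothesis is needed.

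The closest earlier work is that of Belabbas and Ko [4]. They extend the obstruction of Bhat and Bernstein [3] to dynamic feedback on fibre bundles by means of loop space homology. These results show that an exceptional set exists, but they do not bound its size. Almost global designs based on Morse functions go back to Koditschek [5], and the influence of their exceptional sets on nearby trajectories is studied in [6]. Hybrid feedback [7] and reference shifting [8] avoid the obstruction through a discontinuity in time or in the initial condition. Our algebraic step is the classical argument behind Gottlieb's theorem on evaluation subgroups in even degrees [9]. Gottlieb also applied fibre bundles to robot kinematics [10]. The link between moments of derivatives and homotopy on skeleta is due to White [11].

Our contributions are:

- a) bounds on the failure set and the sensitivity of all complete closed loops, with exponents independent of their order (Theorem 1);
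- b) a quaternion tracking law that attains these exponents without a bound on the constant disturbance (Theorem 2);
- c) the optimal codimension for complete loops on a large class of configuration manifolds (Theorem 3);
- d) regulators with bounded torque that admit finite escape and have failure sets of arbitrarily large codimension (Theorem 4).

Sec. 2 contains the results and proofs. Sec. 3 illustrates them with closed-form case studies, and Sec. 4 concludes.

## 2 Main Results

We write a quaternion $q\in\mathbb H$ as $q=q_s+q_v$, with conjugate $q^*=q_s-q_v$, and identify pure quaternions with $\mathbb R^3$. Let ${\rm S}^3$ be the set of unit quaternions and let $\mathbb H_0=\mathbb H\setminus\{0\}$. For $q\in\mathbb H_0$, let ${\rm Rot}(q)$ be the rotation $v\mapsto qvq^{-1}$. Distance on ${\rm SO}(3)$ is the angle of the relative rotation.

Manifolds are finite-dimensional, Hausdorff, second countable and without boundary. Each carries a Riemannian metric, with volume ${\rm vol}$ and Hausdorff measures $\mathcal H^s$. The codimension of a subset of an $n$-manifold is $n$ minus its Hausdorff dimension, and the empty set has infinite codimension. Homology and cohomology have real coefficients unless stated otherwise. Positive constants $c$ and $C$ may change from line to line.

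### 2.1 A Bound for Controllers of Any Order

Consider the rigid body
$$
\dot R=R\hat\Omega,\qquad \mathbb I\dot\Omega=(\mathbb I\Omega)\times\Omega+\tau+\Delta+d(t), \tag{1}
$$
where $\hat\Omega v=\Omega\times v$. Here $\mathbb I$ is the inertia matrix, $\tau$ is the control, $\Delta$ is a constant disturbance and $d$ is an additional disturbance. Let $R_0(t)$, $t\ge0$, be a smooth reference.

**Definition 1.** A *closed loop* consists of a nonempty $n$-manifold $E$, smooth maps $R:E\to{\rm SO}(3)$ and $\Omega:E\to\mathbb R^3$, a $C^1$ torque $\tau(t,x)$, and a $C^1$ system $\dot x=f(t,x,d)$ on $E$ whose solutions satisfy (1). It is *complete* if all solutions starting at $t=0$ exist for all $t\ge0$ in each of the following cases:

1. $d=0$;
2. $d=\mathbb Ia(t)-(\mathbb I\Omega)\times\Omega-\tau-\Delta$, where $a$ is any continuous function. This disturbance imposes the acceleration $\dot\Omega=a$.

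The state $x$ contains the plant state and all internal variables, such as quaternions, filters and parameter estimates. The manifold $E$ need not be a product or a bundle, and it may be an invariant part of a larger space. If $\tau$ is bounded, a motion can be imposed by a locally bounded disturbance. The loop is then complete provided that no locally bounded disturbance causes finite escape.

**Definition 2.** Let $\Phi_T(x)$ be the attitude at time $T$ of the solution with $x(0)=x$ and $d=0$. A state is *good* if it has a neighborhood on which solutions exist for all $t\geq0$ and ${\rm dist}(\Phi_T,R_0(T))\to0$ uniformly as $T\to\infty$. The *failure set* $\Sigma$ is the closed set of states that are not good.

Suppose, for example, that a time-invariant loop has an asymptotically stable compact set on which the attitude error is zero. Every state in its region of attraction is good. Hence lower bounds on the size of $\Sigma$ also apply to the complement of that region.

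We state the auxiliary results for a closed connected manifold $M$ and smooth maps $m:E\to M$ and $v:E\to TM$ with $v(x)\in T_{m(x)}M$. We assume the following lifting property.

**(L)** Let $Y$ be compact. Let $x_y\in E$ and $\gamma_y\in C^2([0,1],M)$ depend continuously on $y\in Y$, with $\gamma_y(0)=m(x_y)$ and $\dot\gamma_y(0)=v(x_y)$. Then there is a continuous map $(y,t)\mapsto x_y(t)\in E$ with $x_y(0)=x_y$ and $m(x_y(t))=\gamma_y(t)$.

A complete closed loop satisfies (L) with $m=R$ and $v=R\hat\Omega$. Indeed, we impose the angular acceleration of $\gamma_y$ and use continuous dependence of solutions.

Fix $x_0\in E$ and put $m_0=m(x_0)$. The homotopy fibre of $m$ is
$$
F=\{(x,\gamma)\in E\times C([0,1],M)\mid \gamma(0)=m(x),\ \gamma(1)=m_0\}.
$$

**Lemma 1.** *If (L) holds, then $H^i(F)=0$ for $i>n$.*

*Proof.* Let $U\subset E$ be the preimage of a small open geodesic ball about $m_0$. Define $\iota:U\to F$ by pairing $x$ with the shortest geodesic from $m(x)$ to $m_0$. We claim that every compact family $(x_y,\gamma_y)$ in $F$ is homotopic to a family that factors through $\iota$.

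Embed $M$ in a Euclidean space. Approximate the paths $\gamma_y$ uniformly by their Bernstein polynomials of one large degree, which have the same endpoints. Correct the initial velocities to $v(x_y)$ by uniformly small terms that are supported near $t=0$ and vanish at $t=0$. Then project to $M$. The new paths are uniformly close to the old ones, so the two families are homotopic with fixed endpoints. We may therefore assume that (L) applies to $(x_y,\gamma_y)$.

The homotopy
$$
\big(x_y(s),\ t\mapsto\gamma_y(s+(1-s)t)\big),\qquad 0\le s\le1,
$$
stays in $F$ and ends at $\iota(x_y(1))$, which proves the claim.

Every homology class is carried by a finite complex, so $\iota_*:H_i(U)\to H_i(F)$ is onto. Since $U$ is an $n$-manifold, $H_i(U)=0$ for $i>n$. ∎

**Lemma 2.** *Assume (L).*

*(a) If $M={\rm SO}(3)$, there are a closed oriented 3-manifold $Y$ and a smooth map $\psi:Y\to E$ such that $m\circ\psi$ has nonzero degree.*

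*(b) If $\pi_j(M)\otimes\mathbb Q\ne0$ for an odd $j\ge3$, then a smooth triangulation of $E$ has a finite subcomplex $Y$ of dimension at most $j$ on which $m$ is not null-homotopic.*

*Proof.* The space $E'=\{(x,\gamma)\mid\gamma(0)=m(x)\}$ is homotopy equivalent to $E$. Under this equivalence, $m$ corresponds to the fibration $(x,\gamma)\mapsto\gamma(1)$, whose fibre is $F$.

Let $j\geq3$ be odd and let $\beta:{\rm S}^j\to M$ be a based map. Pull the fibration back by $\beta$. Let $P\to{\rm S}^j$ be the path component containing the base point. Its fibre $F_0$ is a path component of $F$. The adjoint of $\beta$ is a family of loops at $m_0$. Pairing these loops with $x_0$ gives a map $\tilde\beta:{\rm S}^{j-1}\to F_0$.

The Wang exact sequence [12, Ch. VII] contains
$$
H^{j-1}(F_0)\xrightarrow{\ \mathcal D\ }H^0(F_0)\longrightarrow H^j(P).
$$
Here $\mathcal Du=\pm\langle u,[\tilde\beta]\rangle$, and the second map sends $1$ to the pull-back of a generator of $H^j({\rm S}^j)$. The Wang operator $\mathcal D$ is a derivation of $H^*(F_0)$ of even degree $1-j$.

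Suppose that $\mathcal Du=1$ for some $u\in H^{j-1}(F_0)$. Then $\mathcal D(u^k)=ku^{k-1}$, so $u^k\neq0$ for all $k$ by induction. This contradicts Lemma 1. Hence $\mathcal D$ vanishes on $H^{j-1}(F_0)$, and
$$
[\tilde\beta]=0\ \text{ in }H_{j-1}(F_0),\qquad H^j({\rm S}^j)\to H^j(P)\ \text{ is injective}. \tag{2}
$$

(a) Take $\beta(q)=m_0{\rm Rot}(q)$, and let $\nu$ be the volume class of ${\rm SO}(3)$. Since $\beta^*\nu\neq0$, (2) shows that $\nu$ pulls back nontrivially to $P$. The map $P\to M$ factors through $E'$, so $m^*\nu\ne0$. Thus $m^*\nu$ is nonzero on some integral homology class of degree three. Every such class is represented by a smooth map from a closed oriented 3-manifold [13].

(b) Take $\beta$ of infinite order. By (2), $\tilde\beta$ bounds a chain in $F_0$. This chain lies in $F_Q=\{(x,\gamma)\in F\mid x\in Q\}$ for some finite connected subcomplex $Q\subset E$ containing $x_0$. Let $Y$ be the $j$-skeleton of $Q$, and suppose that $m|_Y$ is null-homotopic.

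Let $\phi:M\to M_j$ be the Postnikov map. It is an isomorphism on $\pi_i$ for $i\le j$, and $\pi_i(M_j)=0$ for $i>j$. A null-homotopy of $\phi m$ therefore extends from $Y$ to $Q$. It provides paths $\ell_x$ from $\phi(m_0)$ to $\phi(m(x))$ that depend continuously on $x\in Q$.

Concatenating $\ell_x$ with $\phi\gamma$ maps $F_Q$ to the based loop space of $M_j$. This map sends $\tilde\beta$ to a translate of the adjoint of $\phi\beta$. That adjoint thus has infinite order in homotopy and vanishes in real homology. This is impossible, because the rational Hurewicz map of a loop space component is injective [14, Appendix]. ∎

**Lemma 3.** *Let $Y$ be a closed manifold or a finite simplicial complex of dimension $k\le n$, and let $\psi:Y\to E$ be smooth (on each simplex). There are a Euclidean ball $B$, a compact set $K\subset E$ and uniformly Lipschitz maps $\psi_b:Y\to K$, $b\in B$, as smooth as $\psi$ and homotopic to it, such that*
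$$
\int_B\varphi(\psi_b(y))\,db\le C\int_K\varphi\,d{\rm vol} \tag{3}
$$
*for all $y\in Y$ and all Borel functions $\varphi\geq0$. If a set $S\subset E$ meets $\psi_b(Y)$ for every $b\in B$, then $\mathcal H^{n-k}(S\cap K)>0$.*

*Proof.* Choose finitely many compactly supported smooth vector fields that span the tangent space at each point of $\psi(Y)$. Define $\psi_b$ by following $\psi$ with their flows for times $b_1,b_2,\dots$. For a small closed ball $B$ about zero, the map $b\mapsto\psi_b(y)$ is a submersion near $B$ for every $y$. By compactness, it sends Lebesgue measure on $B$ to a measure whose density is bounded uniformly in $y$. This gives (3).

For small $\delta$, the space $Y$ has a $\delta$-net of at most $C\delta^{-k}$ points. If $\psi_b(Y)$ meets a ball of radius $\delta$, then $\psi_b$ maps a point of the net into the concentric ball of radius $C\delta$. By (3), the set of such $b$ has measure at most $C\delta^{n-k}$. Hence every cover of $S\cap K$ by small balls of radii $\delta_i$ satisfies $C\sum_i\delta_i^{n-k}\ge{\rm vol}(B)$. ∎

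**Theorem 1.** *For every complete closed loop there are a compact set $K\subset E$ and a constant $c>0$ with the following properties.*

*(a) For every reference, $\mathcal H^{n-3}(\Sigma\cap K)>0$. In particular, ${\rm codim}\,\Sigma\le3$.*

*(b) For every $T\ge0$ and every Borel set $A\subset{\rm SO}(3)$,*
$$
\int_{K\cap\Phi_T^{-1}(A)}\|D\Phi_T\|^3\,d{\rm vol}\ \ge\ c\,{\rm vol}(A). \tag{4}
$$

*(c) Suppose that there is no continuous map $q:E\to{\rm S}^3$ with $R={\rm Rot}(q)$. Then $\mathcal H^{n-1}(\Sigma\cap K)>0$, and $\int_K\|D\Phi_T\|\,d{\rm vol}\ge c$ for all $T\geq0$.*

*Proof.* Take $\psi$ from Lemma 2(a) and apply Lemma 3. Letting $T$ and $b$ go to zero shows that $\Phi_T\circ\psi_b$ is homotopic to $R\circ\psi$. It therefore has nonzero degree, and it is onto for all $T$ and $b$.

(a) Suppose that $\psi_b(Y)$ misses $\Sigma$. By compactness, the error tends to zero uniformly on $\psi_b(Y)$. Then $\Phi_T\circ\psi_b$ is not onto for large $T$, a contradiction. So $\Sigma$ meets every $\psi_b(Y)$, and Lemma 3 applies.

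(b) The area formula, surjectivity and the uniform Lipschitz bound on $\psi_b$ give
$$
{\rm vol}(A)\le C\int_Y\big(\|D\Phi_T\|^3\,\mathbf 1_{\Phi_T^{-1}(A)}\big)(\psi_b(y))\,dy .
$$
Integrating over $b$ and using (3) gives (4).

(c) By the lifting criterion for covering spaces, there is a smooth loop $\psi$ in $E$ such that $R\circ\psi$ is not contractible. Apply Lemma 3 with $k=1$, enlarging $K$. Each loop $\Phi_T\circ\psi_b$ is noncontractible. It therefore lies in no small ball and has length at least $2\pi$. The arguments for (a) and (b) now give the two assertions. ∎

For memoryless feedback on ${\rm SO}(3)$, the codimension-one obstruction in (c) is familiar. Part (c) shows that the quaternion is the only way past it. The next corollary converts (4) into a bound on slow convergence.

**Corollary 1.** *Let the loop be complete, let $0<\vartheta<\pi$, and put $L_T=\max_K\|D\Phi_T\|$. There is $c>0$ such that, for all $T\geq 0$,*
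$$
{\rm vol}\{x\in K\mid {\rm dist}(\Phi_T(x),R_0(T))\ge\vartheta\}\ \ge\ c\,L_T^{-3}. \tag{5}
$$

*Proof.* Apply (4) to the complement of the open ball of radius $\vartheta$ about $R_0(T)$. ∎

For analytic loops, the bound also holds among the states that disturbances can actually produce.

**Corollary 2.** *Let a complete closed loop be real-analytic and time-invariant, with a constant reference, and let $x_*\in E$. Let $O$ be the orbit of $x_*$ under the vector fields $f(\cdot,d)$, $d\in\mathbb R^3$. Let $E_0$ be the interior in $O$ of the set reachable from $x_*$ by piecewise continuous disturbances. Then $E_0$ is a nonempty manifold, and $\Sigma\cap E_0$ has codimension at most three in $E_0$.*

*Proof.* By the orbit theorem for analytic systems, $O$ is an invariant immersed submanifold whose tangent spaces are spanned by the Lie algebra of the system. By Krener's theorem, the reachable set then has nonempty interior in $O$ [15, Chs. 5 and 8]. Solution maps are local diffeomorphisms of $O$ that preserve reachability, so $E_0$ is forward invariant. It is therefore a complete closed loop in its own right. Its failure set is contained in $\Sigma$, and Theorem 1 applies to it. ∎

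### 2.2 An Optimal Tracking Law Under Unknown Constant Disturbance

Following [1], we use the stably embedded kinematics
$$
\dot q=\tfrac12q\Omega-\alpha(|q|^2-1)q,\qquad q\in\mathbb H_0,\quad\alpha>0, \tag{6}
$$
with $R={\rm Rot}(q)$. Write $R_0={\rm Rot}(q_0)$, where $q_0\in{\rm S}^3$ and $\dot q_0=\frac12q_0\Omega_0$. Define
$$
e=q_0^*\frac{q}{|q|},\qquad \eta=-2\lambda e_v,\qquad \sigma=\Omega-\Omega_0-\eta .
$$
Then $\dot\eta=-\lambda(e\Omega-\Omega_0e)_v$ is available for feedback. Consider the control law
$$
\tau=-(\mathbb I\Omega)\times\Omega+\mathbb I(\dot\Omega_0+\dot\eta-2\mu\sigma)-\bar\Delta,\qquad \dot{\bar\Delta}=\mu^2\,\mathbb I\sigma . \tag{7}
$$
This is a variant of the backstepping law of [1], arranged so that the closed loop is a cascade.

**Theorem 2.** *Let $0<\lambda<\mu$. For every smooth reference and every $\Delta\in\mathbb R^3$, the closed loop (1), (6), (7) on $E=\mathbb H_0\times\mathbb R^3\times\mathbb R^3$ is complete. Its failure set is a $C^1$ submanifold of codimension three. Outside this set, and with $d=0$, the errors $e-1$, $\Omega-\Omega_0$ and $\Delta-\bar\Delta$ tend to zero exponentially.*

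*For every compact $K\subset E$ and every $0<\vartheta<\pi$, there is $C$ such that*
$$
\max_K\|D\Phi_T\|\le C{\rm e}^{\lambda T},\qquad {\rm vol}\{x\in K\mid{\rm dist}(\Phi_T(x),R_0(T))\ge\vartheta\}\le C{\rm e}^{-3\lambda T}. \tag{8}
$$
*Moreover, $\int_K\|D\Phi_T\|^p\,d{\rm vol}$ decays exponentially for $0<p<3$ and is bounded for $p=3$.*

*Proof.* By (6), $|q|$ tends monotonically to one, and $q/|q|$ obeys the unit quaternion kinematics. Under an imposed acceleration, $\Omega$ and $\dot{\bar\Delta}$ are bounded on bounded time intervals, so there is no escape. When $d=0$, the variable $\zeta=\mathbb I^{-1}(\Delta-\bar\Delta)$ satisfies
$$
\dot\sigma=-2\mu\sigma+\zeta,\qquad\dot\zeta=-\mu^2\sigma .
$$
Thus $(\sigma,\zeta)$ is linear in $y=(\sigma(0),\zeta(0))$, with norm at most $C(1+t){\rm e}^{-\mu t}|y|$. This proves completeness.

Put $g=q_0eq_0^*$ and $w=q_0\sigma q_0^*$. Then $R={\rm Rot}(g)R_0$ and
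$$
\dot g=\tfrac12g(-2\lambda g_v+w)=\lambda(1-g_sg)+\tfrac12gw .
$$
The triple $(|q(0)|,g(0),y)$ identifies $E$ diffeomorphically with $(0,\infty)\times{\rm S}^3\times\mathbb R^6$. In the stereographic coordinate $\rho=g_v/(1+g_s)$,
$$
\dot\rho=-\lambda\rho+X_w^-+X_w^0+X_w^+,
$$
where
$$
X_w^-=\tfrac14w,\qquad X_w^0=\tfrac12\rho\times w,\qquad X_w^+=\tfrac14\big(2\langle\rho,w\rangle\rho-|\rho|^2w\big).
$$
The change of chart $\rho\mapsto\rho/|\rho|^2$ preserves $X^0_w$ and interchanges $X_w^-$ and $-X_w^+$. Hence all three fields are smooth on ${\rm S}^3$.

Let $S_t:{\rm S}^3\to{\rm S}^3$ be the dilation $\rho\mapsto{\rm e}^{-\lambda t}\rho$, and write $g(t)=S_t(h(t))$. By homogeneity of the three fields,
$$
\dot h={\rm e}^{\lambda t}X_w^-(h)+X_w^0(h)+{\rm e}^{-\lambda t}X_w^+(h). \tag{9}
$$
Since $\mu>\lambda$, the right side of (9) and its derivatives in $(h,y)$ are bounded by integrable functions of $t$, uniformly for $y$ in compact sets.

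Write $h(t)=H_t(g(0),y)$. Gronwall's inequality for (9) and its variational equations gives two facts. First, $H_t$ converges in $C^1$ on compact sets to a map $H_\infty$. Second, the maps $H_t(\cdot,y)$, $0\le t\le\infty$, are diffeomorphisms of ${\rm S}^3$ that are uniformly bi-Lipschitz for $y$ in compact sets. In particular, $\{H_\infty=-1\}$ is a $C^1$ submanifold of codimension three.

Outside this submanifold, $g(t)=S_t(H_t)$ tends to $1$ exponentially and locally uniformly. So these states are good, and the three errors decay exponentially.

Now take a state in the submanifold and any neighborhood of it. For all large $T$, the image of that neighborhood under $H_T$ contains a fixed neighborhood of $-1$. Its further image under $S_T$ then contains points with $g_s=0$, where the attitude error is $\pi$. Hence $\Sigma=\{H_\infty=-1\}$.

For the estimates, put $\varepsilon={\rm e}^{-\lambda T}$. At spherical distance $s$ from $-1$ we have $|\rho|=\cot(s/2)$, and
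$$
\|DS_T\|=\frac{\varepsilon}{\sin^2(s/2)+\varepsilon^2\cos^2(s/2)}\le\frac{C\varepsilon}{s^2+\varepsilon^2}.
$$
On $K$, the derivatives of $H_T$ are uniformly bounded, and the image of ${\rm vol}|_K$ under $H_T$ has uniformly bounded density. The first bound in (8) follows.

An error of at least $\vartheta$ requires $\varepsilon\cot(s/2)\ge\tan(\vartheta/4)$, and hence $s\le C\varepsilon$. This gives the second bound.

Finally, for $3/2<p\le3$,
$$
\int_K\|D\Phi_T\|^p\,d{\rm vol}\le C\int_0^\infty\Big(\frac{\varepsilon}{s^2+\varepsilon^2}\Big)^ps^2\,ds=C'\varepsilon^{3-p}.
$$
Smaller values of $p$ follow from Hölder's inequality. ∎

**Remark 1.** The exponent three is therefore optimal in Theorem 1(a), in (4) and in (5). Among complete loops, the mean square of the sensitivity can decay on all compact sets only if the state determines a quaternion, and the law (7) achieves this. The mean cube never decays on all compact sets.

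### 2.3 Other Configuration Manifolds

Let $M\subset\mathbb R^l$ be a closed connected manifold, and let $\Pi_m$ be the orthogonal projection onto $T_mM$. After a preliminary feedback and a change of inputs, a fully actuated mechanical system on $M$ reads
$$
\dot m=v,\qquad\nabla_tv=\Pi_m(\tau+d).
$$
Definitions 1 and 2 carry over, with $d=a(t)-\tau$ in the second case of Definition 1. Completeness implies (L), by taking $a=\ddot\gamma_y$.

Fix a constant reference. Let $\kappa(M)$ be the supremum of ${\rm codim}\,\Sigma$ over all complete closed loops.

**Theorem 3.**

*(a) If $\pi_j(M)\otimes\mathbb Q\ne0$ for an odd $j\ge3$, then $\kappa(M)\le j$.*

*(b) If there is a submersion $\varpi:P\to M$ from a closed $(k-1)$-connected manifold, where $k\ge2$, then a smooth time-invariant complete loop has ${\rm codim}\,\Sigma\ge k$.*

*(c) If $\pi_1(M)$ is finite, then $\kappa(M)\ge3$. If in addition $\pi_3(M)$ is infinite, then $\kappa(M)=3$.*

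*Proof.* (a) Apply Lemma 3 to the inclusion $\psi$ of the complex $Y$ from Lemma 2(b). If $\psi_b(Y)$ missed $\Sigma$, then $\Phi_T\circ\psi_b$ would map into a small ball for large $T$. This would make $m|_Y$ null-homotopic. Hence ${\rm codim}\,\Sigma\le\dim Y\le j$.

(b) After multiplying $P$ by a sphere of large dimension, we may assume $\dim P\ge6$. We use Smale's theorem [16, Thm. 6.1]: a closed simply connected manifold of dimension at least six has a Morse function with $b_i+t_i+t_{i-1}$ critical points of index $i$. Here $b_i$ is the rank of $H_i(P;\mathbb Z)$, and $t_i$ is the least number of generators of its torsion subgroup.

Thus $P$ has a Morse function $U$ with one minimum and no other critical point of index less than $k$. Composing with a diffeomorphism, we place the minimum over the reference.

Let $X=-{\rm grad}\,U$, and let $J$ be a smooth right inverse of $D\varpi$. On $E=\{(z,v)\mid z\in P,\ v\in T_{\varpi(z)}M\}$, put
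$$
m=\varpi(z),\qquad\sigma=v-D\varpi\,X(z),\qquad\dot z=X(z)+J_z\sigma,\qquad\tau=\nabla_t(D\varpi\,X(z))-\sigma .
$$
Then $\dot m=v$, and $\tau$ is a smooth function of $(z,v)$. When $d=0$, we have $\nabla_t\sigma=-\sigma$. Since $P$ is compact, the loop is complete.

For large $C$, the proper function $U+C|\sigma|^2$ decreases strictly except at the finitely many equilibria, which are given by $X=0$ and $\sigma=0$. Every solution therefore converges to an equilibrium. The linearization there is block triangular, with diagonal blocks $-{\rm Hess}\,U$ and $-{\rm Id}$. So the minimum is asymptotically stable, and every other equilibrium has a stable manifold of codimension at least $k$. These stable manifolds contain $\Sigma$.

(c) We construct a closed 2-connected manifold that submerges onto $M$. Start with the universal cover $P$, which is closed. If $\pi_2(P)=H_2(P;\mathbb Z)$ is nonzero, choose a nonzero cyclic direct summand $A$. The projection onto $A$ defines a class $w\in H^2(P;A)$.

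If $A=\mathbb Z$, take the circle bundle over $P$ with Euler class $w$.

If $A$ is finite, identify it with a group of roots of unity, and represent $w$ by a Čech cocycle $w_{abc}$ on a finite good cover. Its Bockstein in $H^3(P;\mathbb Z)$ is torsion. By a theorem of Serre [17, §1], every torsion class in the third integral cohomology of a finite complex is the obstruction class of a ${\rm PU}(r)$-bundle for some $r$. Hence there are smooth ${\rm U}(r)$-valued functions $u_{ab}$ with $u_{ab}u_{bc}u_{ca}=w_{abc}$. Taking direct sums, we may assume $r\ge2$. These functions define a bundle over $P$ whose fibre is the lens space ${\rm S}^{2r-1}/A$.

In both cases the fibre has $\pi_1=A$ and $\pi_2=0$, and the boundary map $\pi_2(P)\to A$ is evaluation of $\pm w$. By the homotopy exact sequence, the total space is simply connected and its $\pi_2$ is the complementary summand. After finitely many such steps we reach a 2-connected manifold, and (b) gives $\kappa(M)\ge3$.

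The group $\pi_3(M)$ is finitely generated. If it is infinite, then (a) applies with $j=3$. ∎

**Corollary 3.** *Every nonempty finite product of copies of ${\rm S}^2$ and of groups ${\rm SO}(r)$, $r\ge3$, has $\kappa=3$. For $k\ge1$,*
$$
\kappa({\rm S}^{2k+1})=\kappa(\mathbb{CP}^k)=2k+1,\qquad\kappa(\mathbb{HP}^k)=4k+3 .
$$

*Proof.* The first assertion follows from Theorem 3(c). Each remaining space is the base of a bundle whose total space is a sphere of the stated odd dimension $j$, and each has $\pi_j\otimes\mathbb Q\ne0$. Apply Theorem 3(a) and (b). ∎

### 2.4 Thinner Failure Sets Without Completeness

We now allow the internal state to leave its domain in finite time, and we count every such escape as a failure. The torque is kept bounded, so the controller cannot simply hold the body inside a coordinate chart. In this subsection $\Delta=0$ and $R_0$ is the identity. For a given disturbance $d$, define $\Sigma_d$ as in Definition 2, using the solutions driven by $d$.

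The controller stores a broken geodesic, as in Morse theory [18]. Fix $N\ge2$. Let $z_0=1$, and let $z_N=q\in{\rm S}^3$ with $\dot q=\frac12q\Omega$. The internal states are $z_1,\dots,z_{N-1}\in{\rm S}^3$. Put
$$
p_i=z_{i-1}^*z_i,\qquad\rho_i=\frac{(p_i)_v}{1+(p_i)_s},\qquad W=\sum_{i=1}^N\log\frac{2}{1+(p_i)_s}=\sum_{i=1}^N\log(1+|\rho_i|^2).
$$
Choose $\theta$ with $(N-1)\pi/N<\theta<\pi$, and define
$$
W_*=N\log\frac2{1+\cos\theta},\qquad r=W_*-W,\qquad E=\{(z_1,\dots,z_N,\Omega)\mid r>0\}.
$$
Every plant state $(q,\Omega)$ occurs in $E$, as one sees by dividing a shortest geodesic from $1$ to $q$ into $N$ equal parts. The controller is
$$
\dot z_i=\frac{z_i(\rho_{i+1}-\rho_i)}{r}\quad(1\le i<N),\qquad\tau=-k\Big(\rho_N+\frac{\Omega}{\sqrt{1+|\Omega|^2}}\Big),\quad k>0. \tag{10}
$$
Since $\rho_N$ is bounded on $E$, any prescribed torque limit is met by taking $k$ small.

**Theorem 4.** *The controller (10) has $3(N-1)$ internal dimensions. For $d=0$, it makes the state $x_*=(1,\dots,1,0)$ asymptotically stable. For every smooth compactly supported disturbance $d$, every solution that exists for all $t\geq0$ converges to $x_*$, and*
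$$
{\rm codim}\,\Sigma_d\ge2(N-1).
$$

*Proof.* For $1\le i<N$, the gradient of $W$ with respect to $z_i$ is $z_i(\rho_i-\rho_{i+1})$. Put $G=\sum_{i=1}^{N-1}|\rho_{i+1}-\rho_i|^2$ and $V=2kW+\frac12\langle\Omega,\mathbb I\Omega\rangle$. Then
$$
\dot W=-\frac Gr+\frac12\langle\rho_N,\Omega\rangle,\qquad\dot V=-\frac{2kG}{r}-\frac{k|\Omega|^2}{\sqrt{1+|\Omega|^2}}+\langle\Omega,d\rangle. \tag{11}
$$
When $d=0$, a solution with $\dot V\equiv0$ has $G=0$ and $\Omega=0$. Then $\tau=0$, so $\rho_N=0$ and the solution is $x_*$. LaSalle's theorem gives asymptotic stability.

We use the following observation twice. If $G=0$ and $r=0$, then for some unit vector $u$,
$$
p_1=\dots=p_N=\exp(\theta u),\qquad q=\exp(N\theta u). \tag{12}
$$
Since $\sin N\theta\ne0$, the quaternion $q$ determines $u$, and hence the whole chain.

*Solutions defined for all time.* Once $d$ vanishes, $V$ is nonincreasing. Hence $\Omega$ and $\dot\Omega$ are bounded, and $|\Omega|^2$ and $G$ are integrable. It follows that $\Omega\to0$ and that $W$ has a limit. If this limit is less than $W_*$, the solution is precompact in $E$, and LaSalle's theorem gives convergence to $x_*$.

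Suppose that the limit is $W_*$. Choose $t_j\to\infty$ such that $q(t_j)$ converges. On the intervals $[t_j,t_j+1]$, the quaternion $q$ tends uniformly to a constant, $r\to0$ uniformly, and $G\to0$ in measure. By (12) and compactness, $\rho_N$ tends in measure to $\tan(\theta/2)u$ for one unit vector $u$. Integrating the second equation of (1) over these intervals gives $k\tan(\theta/2)u=0$, a contradiction.

By asymptotic stability and continuous dependence, convergence to $x_*$ is locally uniform. So $\Sigma_d$ is exactly the set of initial states with finite escape time.

*Escaping solutions.* Adjoin $t$ to the state and introduce a new time $s$ by $dt/ds=r$. The rescaled vector field is smooth wherever $W$ is finite, including across $r=0$. By (11),
$$
\frac{dr}{ds}=G-\frac r2\langle\rho_N,\Omega\rangle. \tag{13}
$$
Consider a solution with finite escape time. Since $\tau$ and $d$ are bounded, $\Omega$ is bounded along it. By (13), $r$ stays positive for finite $s$. The rescaled solution thus remains in a compact set, exists for all $s\ge0$, and satisfies $\int_0^\infty r\,ds<\infty$. Equation (13) then gives $\int_0^\infty G\,ds<\infty$.

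Barbalat's lemma yields $r\to0$ and $G\to0$. The variables $t$, $q$ and $\Omega$ converge, because their $s$-derivatives are $O(r)$. Hence the rescaled solution converges to an equilibrium of the form (12).

*Instability of these equilibria.* At such an equilibrium, consider variations of $z_1,\dots,z_{N-1}$ alone. We have $r=0$, and the differential of $r$ vanishes on these variations. They therefore form an invariant subspace of the linearization, on which it equals $-{\rm Hess}\,W$.

Replace $z_i$ by $\sqrt{1-|y_i|^2}\,z_i+y_i$, where $y_i$ lies in the plane orthogonal to $1$ and $u$, and $y_0=y_N=0$. Since $(p_i)_s=\langle z_{i-1},z_i\rangle$,
$$
W-W_*=\frac{1}{1+\cos\theta}\Big(\cos\theta\sum_i|y_i|^2-\sum_i\langle y_{i-1},y_i\rangle\Big)+O(|y|^4).
$$
The eigenvalues of the path graph give $\big|\sum_i\langle y_{i-1},y_i\rangle\big|\le\cos(\pi/N)\sum_i|y_i|^2$. Also $\cos\theta<-\cos(\pi/N)$. The quadratic form is thus negative definite on a space of dimension $2(N-1)$. So the linearization has at least $2(N-1)$ positive eigenvalues.

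*Dimension count.* We follow the usual argument for avoidance of saddle points [20]. By the center-stable manifold theorem [19, Thm. III.7], each of these equilibria has a neighborhood with the following property: all forward orbits that remain in it lie in one $C^1$ submanifold of codimension at least $2(N-1)$. Countably many such neighborhoods cover the equilibria.

Pull these submanifolds back by the rescaled flow for integer times. The escaping trajectories then lie in a countable union of submanifolds of $\mathbb R\times E$ of codimension at least $2(N-1)$. Near $t=0$, the union of these trajectories is locally the diffeomorphic image of the product of an interval and $\Sigma_d$. Taking a product with an interval raises Hausdorff dimension by one, so ${\rm codim}\,\Sigma_d\ge2(N-1)$. ∎

**Remark 2.** For $N\ge3$ the codimension exceeds three. By Theorem 1, no $C^1$ finite-dimensional modification of (10) can be complete and keep this codimension.

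## 3 Case Studies

We give three examples. All values come from closed-form expressions, and no numerical simulation is used.

In the first case study, consider the law (7) on the invariant set $\sigma=\zeta=0$, with $e(0)$ uniformly distributed on ${\rm S}^3$. A spherical cap of radius $s$ has probability $(2s-\sin2s)/2\pi$. The error is at least $90^\circ$ exactly when $\sqrt2-1\le|\rho|\le\sqrt2+1$. As $T\to\infty$, the probability of this event at time $T$ is asymptotic to
$$
\frac{224}{3\pi}\,{\rm e}^{-3\lambda T}.
$$

In the second case study, replace $\eta$ by $-2\lambda e_se_v$. This law does not depend on the sign of $q$, so it is a law on ${\rm SO}(3)$. On the same invariant set, the error angle obeys $\dot\varphi=-\lambda\sin\varphi$. The local decay rate $\lambda$ and the peak sensitivity ${\rm e}^{\lambda T}$ to the initial attitude are unchanged. However, the probability of an error of at least $90^\circ$ is now asymptotic to
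$$
\frac4\pi\,{\rm e}^{-\lambda T}.
$$
At $\lambda T=7$, the probability is about $1.8\times10^{-8}$ in the first case and $1.2\times10^{-3}$ in the second. By Corollary 1, a complete loop whose sensitivity is $O({\rm e}^{\lambda T})$ on compact sets cannot improve the exponent $3\lambda$ when its initial state has a positive continuous density.

In the third case study, consider pointing control on ${\rm S}^2$. For memoryless feedback, $E=T{\rm S}^2$. Applying Lemma 3 to the zero section, as in Theorem 1(a), gives ${\rm codim}\,\Sigma\le2$. Lifting through the Hopf map ${\rm S}^3\to{\rm S}^2$ adds one internal angle. The construction in Theorem 3(b), used directly with $U=-q_s$, then gives codimension three. By Corollary 3, no complete loop does better.

## 4 Conclusion

Among complete $C^1$ attitude controllers of finite order, the failure set can have codimension three and no more. The quaternion is needed to exceed codimension one, and a stably embedded quaternion law attains the optimum under any unknown constant disturbance. For set-point regulation, arbitrarily large codimension becomes possible if finite escape is admitted on the failure set.

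The constants in Theorem 1 depend on the closed loop, and the theorem does not cover hybrid or infinite-dimensional controllers. We have also not determined $\kappa(M)$ for every manifold. For example, Theorem 3 gives only $6\le\kappa({\rm S}^6)\le11$.
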